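# Pointwise Anomaly Detection in Near-Optimal Space via Matrix Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to compute PCA based anomaly scores for a stream of points in $\mathbb R^d$. Sharan, Gopalan and Wieder approximate the scores of every point in space linear in $d$, and obtain only an average-case guarantee in sublinear space. We show that, under their assumptions, the pointwise guarantee is attainable in space logarithmic in $d$. More generally, for effective dimension $r$, relative spectral gap $\gamma$ and error $\varepsilon$, we give a two-pass algorithm using space
$$\tilde O\big(\min\{d^2,\ r\sqrt{d\ell},\ r\ell\}\big),\qquad \ell=(r+\varepsilon^{-2})/\gamma^2 .$$
We prove a lower bound that matches this in all four parameters, up to logarithmic factors, whenever $\varepsilon\le r^{-\Omega(1)}$. The main technical step is to evaluate the resolvent of the covariance matrix from many small sketches, none of which determines the principal subspace accurately.

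## 1 Introduction

A common way to flag anomalies in high-dimensional measurements is to compare each point with the principal $k$-dimensional subspace of the data. The *projection distance* measures how far the point lies from this subspace. The *rank-$k$ leverage score* measures how unusual its position within the subspace is. When the data matrix $A\in\mathbb R^{n\times d}$ is large in both directions, we want two things from a streaming algorithm for these scores.

1. Its memory should depend as little as possible on $d$.
2. It should be accurate on every row. Anomalies are rare, so a guarantee on average may fail precisely on them.

Sharan, Gopalan and Wieder [1] achieve each goal separately. They also prove an $\Omega(d)$ lower bound, which they interpret as ruling out both at once. However, its hard instances lie outside the parameter range in which their algorithms are efficient. This leaves open how much memory pointwise accuracy requires.

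### 1.1 Our Results

**Pointwise guarantees with logarithmic space.** We achieve both goals together. The table compares space bounds under the assumptions of [1], where $\Delta$ is the spectral gap. It takes the top $k$ singular values to be well conditioned and omits logarithmic factors.

| Method | Guarantee | Space |
|---|---|---|
| [1, Theorem 1] | every row | $dk^2\,\mathrm{poly}(1/\varepsilon,1/\Delta)$ |
| Frequent Directions [2] with Davis–Kahan [3], for projection distance | every row | $dk/(\varepsilon\Delta)$ |
| [1, Theorem 3] | average | $k^6\,\mathrm{poly}(1/\varepsilon,1/\Delta)$ |
| **This paper** | **every row** | $k(k+\varepsilon^{-2})/\Delta^2$ |

Unlike Frequent Directions, our algorithm is randomized. Our general bound has no dependence on the condition number, and it improves further when $d$ is small.

**A matching lower bound.** Our space bound is optimal up to logarithmic factors when $\varepsilon$ is at most a fixed negative power of the effective dimension. For instance, with constant $k$, gap and effective dimension, the complexity is $\tilde\Theta(\min\{d^2,\sqrt d/\varepsilon,1/\varepsilon^2\})$.

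**Technical contributions.** We do not compute the PCA of a sketch. We write both scores as averages of a resolvent over a circle. One small sketch implicitly removes the large eigenvalues, and products of further sketches estimate the resolvent of what remains. These estimates are accurate on any fixed pair of vectors but much less accurate in operator norm. We show that an iteration using a fresh estimate at each step retains the better of the two accuracies. The lower bound hides a long product of orthogonal matrices in one eigenvector.

**Outline.** Section 2 gives the setup, Section 3 states the results, and Section 4 discusses earlier work. Section 5 develops the perturbation bounds, which yield pointwise guarantees in Section 6 and average-case guarantees in Section 7. The appendices contain one deferred proof and the lower bound.

## 2 Notation and Setup

Let $a_{(i)}$ be the $i$th row of $A$, viewed as a column vector. Let $C=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v^{(j)}$, and put $\kappa_k=\lambda_1/\lambda_k$. The scores of $x\in\mathbb R^d$ are
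$$L^k(x)=\sum_{j\le k}\frac{(x^Tv^{(j)})^2}{\lambda_j},\qquad T^k(x)=\sum_{j>k}(x^Tv^{(j)})^2 .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $c$ denotes positive absolute constants that may change between occurrences. Numbered constants are fixed.

**Assumptions.** The algorithm is given $k$, $r$ and $\gamma,\varepsilon\in(0,1/2]$.

**Assumption 1 (separation).** $\lambda_k>0$ and $\lambda_{k+1}\le(1-\gamma)\lambda_k$.

**Assumption 2 (effective dimension).** $k+\sum_{j>k}\lambda_j/\lambda_k\le r$.

The left side is at most $d$, so we take $r\le d$. We seek estimates satisfying
$$|\tilde T^k(x)-T^k(x)|\le\varepsilon\|x\|^2,\qquad |\tilde L^k(x)-L^k(x)|\le\varepsilon\|x\|^2/\lambda_k. \tag{1}$$

**Setup.** As with the algorithms of [1], the rows are read twice in a fixed order, and each row is scored when it is read in the second pass. Entries are integers of magnitude at most $A_{\max}$, and a word has $O(\log(ndA_{\max}))$ bits. Space means the state retained between rows, including our random seeds. As in [1], computations on the sketch use exact real arithmetic and spectral decompositions. The number of real registers we need for them obeys the same bound as the number of stored words.

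## 3 Guarantees for anomaly detection via sketching

Define
$$\ell=\frac{r+\varepsilon^{-2}}{\gamma^2},\qquad s^*=\min\{d^2,\ r\sqrt{d\ell},\ r\ell\}.$$

**Pointwise guarantees from small sketches.** If $s^*=d^2$, we simply store $C$. Otherwise put $D=\min(d,\ell)$ and, for large constants $c_1,c_2$,
$$w=\Big\lceil c_1r\sqrt{\ell/D}\Big\rceil,\quad N=\Big\lceil \frac{c_2D\log^2w}{w}\Big\rceil,\quad q=\lceil c_2\log\ell\rceil,\quad K=\Big\lceil\frac{c_2\log(1/\varepsilon)}{\gamma}\Big\rceil .$$
A *sign matrix* is a $d\times w$ matrix whose entries are uniform in $\{\pm w^{-1/2}\}$ and $4\lceil\log_2w\rceil$-wise independent. Polynomial hashing generates one from $O(\log w)$ words. A *chain* is a list $S_0,\dots,S_q$ of independent sign matrices.

We draw a sign matrix $\Omega$ and $q+2$ groups of $N$ chains, all independently. With $+$ denoting the pseudoinverse, define
$$F=C\Omega\big((\Omega^TC\Omega)^+\big)^{1/2},\qquad R=C-FF^T .$$
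For each chain and $0\le t\le q$, let
$$Z_t=(S_0S_0^T)R(S_1S_1^T)\cdots R(S_tS_t^T).$$
Let $\bar Z_t$ be its average over a group, except that we set $\bar Z_0=I$ when $d<\ell$. The group defines
$$\hat G(z)=\sum_{t=0}^qz^{-t-1}\bar Z_t .$$
Call the resulting functions $\hat G_0,\dots,\hat G_{q+1}$, and let $\hat M(z)=I-F^T\hat G_0(z)F$. The $d\times d$ matrices here are never formed.

> **Algorithm 1: Approximating anomaly scores using chains of sketches**
>
> **First pass.** Accumulate $\operatorname{tr}C$ and $\Omega^TC\Omega$, and all $S_t^TC\Omega$ and $S_{t-1}^TCS_t$ for every chain. If $d<\ell$, also accumulate $C\Omega$.
>
> **Threshold.** Scan $t=2\operatorname{tr}(C)(1-\gamma/16)^j$ for $j=0,1,\dots$, until the symmetric part of $\hat M(t)$ has at least $k$ negative eigenvalues. Set $\tau=(1-\gamma/2)t$.
>
> **Second pass.** For each row $x$ and each complex root $z$ of $z^K=\tau^K$, set $y_0=0$ and
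> $$y_j=y_{j-1}+\hat M(z)^{-1}\big(F^T\hat G_j(z)(x+Fy_{j-1})-y_{j-1}\big),\quad 1\le j\le q.$$
> Let $\hat\phi(z)=x^T\hat G_{q+1}(z)Fy_q$. Output
> $$\tilde T^k(x)=\|x\|^2+\operatorname{Re}\frac1K\sum_zz\hat\phi(z),\qquad \tilde L^k(x)=-\operatorname{Re}\frac1K\sum_z\hat\phi(z).$$

A run outputs zeros if an inverse does not exist, or if the scan falls below $(\operatorname{tr}C)^{-d}/2$. For integer inputs this cutoff is at most $\lambda_k/2$.

**Theorem 1.** *Under Assumptions 1 and 2, the medians of $O(\log(n/\delta))$ parallel runs of Algorithm 1 satisfy (1) for all rows simultaneously with probability at least $1-\delta$. The space used is $O(s^*\log^4\ell\,\log(n/\delta))$ words.*

In the parameters of [1], this reads as follows.

**Corollary 1.** *Suppose $\lambda_k-\lambda_{k+1}\ge\Delta\lambda_1>0$ and $\sum_{j\le k}\lambda_j\ge\|A\|_F^2/10$. Given $k$, $\Delta$, and $\kappa_k$ to within a factor of two, there is a two-pass algorithm using space*
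$$\tilde O\Big(\frac{k^2}{\Delta^2}+\frac{k\kappa_k}{\varepsilon^2\Delta^2}\Big)$$
*such that, with high probability, every row $x$ satisfies*
$$|\tilde T^k(x)-T^k(x)|\le\varepsilon\|x\|^2,\qquad |\tilde L^k(x)-L^k(x)|\le\varepsilon k\frac{\|x\|^2}{\|A\|_F^2}.$$

These are exactly the error bounds of [1, Theorem 1]. Our second result shows that little more can be saved.

**Theorem 2.** *Let $10k\le r\le d$, and let $\varepsilon,\gamma$ be at most a sufficiently small absolute constant. Suppose a two-pass algorithm, on every input satisfying Assumptions 1 and 2, achieves the first inequality in (1) for all rows with probability at least $2/3$. Then its space in bits is*
$$\Omega(s^*)\ \text{ if } r\le\varepsilon^{-2},\qquad\quad \Omega\Big(\frac{s^*}{r^{O(1/\log(1/\varepsilon))}\log^2(1/\varepsilon)}\Big)\ \text{ otherwise.}$$
*The same holds for the second inequality. The bounds apply even with free randomness, $n\le d$, and entries of $O(\log(d/(\varepsilon\gamma)))$ bits.*

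If $\varepsilon\le r^{-a}$ for any fixed $a>0$, the power of $r$ in the denominator is a constant. The two theorems then match up to logarithmic factors.

For $r=10k$, our hard instances satisfy the hypotheses of Corollary 1 with $\kappa_k\le2$ and $\Delta=\gamma/2$. In contrast, the hard instances of [1] have effective dimension $\Theta(d)$. They meet those hypotheses only when $k/\Delta=\Omega(d)$, so that lower bound is consistent with Theorem 1.

## 4 Related Work

The closest work is [1], which follows the use of Frequent Directions for anomaly detection by Huang and Kasiviswanathan [4]. Streaming algorithms that output principal directions or a sketch from which to compute them, including the recent [5, 6], store vectors in $\mathbb R^d$. Ding and Kolaczyk [7] analyze projection distances after a random projection, in a spiked statistical model.

Koltchinskii and Lounici [8] show that bilinear forms of empirical spectral projectors concentrate better than the operator norm suggests, around a biased mean. This points to the possibility of dimension-free pointwise bounds. However, storing the covariance of a single projection to $\varepsilon^{-2}$ dimensions already costs $\varepsilon^{-4}$ words.

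Several ingredients of our algorithm are known. Products of independent bilinear sketches were used for Schatten norms by Braverman et al. [9]. The matrix $FF^T$ is the Nyström approximation [10]. Lemma 1 is a version of the stable-rank matrix product bound of Cohen, Nelson and Woodruff [11], and Lemma 3 is a standard consequence of such bounds. Balancing deflation against variance is the idea behind Hutch++ [12]. Iterating with fresh sketches appears in [13], and extracting eigenspaces by quadrature on a circle appears in [14].

Our communication argument follows the Fourier approach to hidden matching problems [15, 16], with spherical harmonics as in [17]. Communication problems about group products are studied in [18, 19].

## 5 Matrix Perturbation Bounds

The analysis is invariant under scaling, so in Sections 5 and 6 we take $\lambda_k=1$. Assumption 2 becomes $\sum_j\min(1,\lambda_j)\le r$.

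### 5.1 Preliminaries

We use two published inequalities.

**Fact 1** ([20, Theorem 9]). Let $\hat\Sigma$ be the empirical second moment of $w$ independent copies of $Y^T\xi$, where $\xi$ has independent uniform signs. Let $\Sigma=Y^TY$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$\|\hat\Sigma-\Sigma\|\le c\|\Sigma\|(\sqrt a+a),\qquad a=(\operatorname{tr}\Sigma/\|\Sigma\|+u)/w .$$

**Fact 2** (symmetrization and the matrix Khintchine inequality; see [21]). Independent centered random matrices $X_i$ of size at most $w\times w$ satisfy $\mathbb E\|\sum X_i\|^2\le c\log(2w)\sum\mathbb E\|X_i\|^2$.

Write $|U|_h=\max(\|U\|,\|U\|_F/\sqrt h)$. The next lemma is derived from Fact 1 in Appendix A.

**Lemma 1.** *For a sign matrix $S$, fixed real matrices $U,V$ with $d$ rows, and $1\le h\le w$,*
$$\|U^T(SS^T-I)V\|_{L_2}\le c_0\sqrt{(h+\log w)/w}\;|U|_h|V|_h .$$

### 5.2 Resolvent Bounds

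Define
$$G(z)=(zI-R)^{-1},\quad M(z)=I-F^TG(z)F,\quad J=(I+F^TF)^{-1/2},\quad \Phi=FJ,$$
and let $\operatorname{dist}(z)$ be the distance from $z$ to the spectrum of $C$. The first lemma reduces the resolvent of $C$ to the small matrix $M$. Scaling by $J$ is what removes the condition number.

**Lemma 2.** *For any decomposition $C=R+FF^T$ with $R\succeq0$:*

*(a) For real $t>\|R\|$, the number of eigenvalues of $C$ above $t$ equals the number of negative eigenvalues of $M(t)$.*

*(b) For $|z|>\|R\|$, the matrix $M(z)$ is singular exactly when $z$ is an eigenvalue of $C$. Otherwise $(zI-C)^{-1}=G+GFM^{-1}F^TG$.*

*(c) If $\|R\|\le1/16$, $\lambda_k=1$ and $1/2\le|z|\le1$, then $\|(JM(z)J)^{-1}\|\le c/\operatorname{dist}(z)$.*

*Proof.* The two Schur complements of $\begin{pmatrix}zI-R&F\\F^T&I\end{pmatrix}$ are $zI-C$ and $M(z)$. Comparing inertias gives (a). Comparing determinants and applying the Woodbury identity gives (b).

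For (c), the identity $J^2=I-\Phi^T\Phi$ gives $JMJ=I-Y$ with $Y=\Phi^T(I+G)\Phi$. Hence
$$(JMJ)^{-1}=I+Y+Y(JMJ)^{-1}Y=I+Y+\Phi^T(I+G)\,FM^{-1}F^T\,(I+G)\Phi .$$
By (b), $FM^{-1}F^T=(zI-R)(zI-C)^{-1}(zI-R)-(zI-R)$. The claim follows from $\|\Phi\|\le1$, $\|G\|\le3$, $\|zI-R\|\le2$ and $\operatorname{dist}(z)\le2$. ∎

Next we show that our choice of $F$ leaves a small residual. Let $\mu=c_3r/w$ for a large constant $c_3$, and let $\rho=2(1+2c_0)\mu$. We choose $c_1$ after $c_3$, large enough that $\mu\le1/16$ and $\rho\le1/4$.

**Lemma 3.** *With probability at least $0.99$ over $\Omega$, we have $R\succeq0$, $|R|_w\le\mu$ and $|\Phi|_r\le1$.*

*Proof.* Let $P$ project onto the range of $C^{1/2}\Omega$. Then $R=C^{1/2}(I-P)C^{1/2}$, so both $R$ and $FF^T$ lie between $0$ and $C$.

The matrix $U=C^{1/2}(C+\mu I)^{-1/2}$ has $\|U\|\le1$ and $\|U\|_F^2\le r/\mu=w/c_3$. By Lemma 1 and Markov's inequality, with probability at least $0.99$,
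$$\|U^T(\Omega\Omega^T-I)U\|\le10c_0\sqrt{1/c_3+(\log w)/w}\le1/2 .$$
If $Py=0$, testing this on $(C+\mu I)^{1/2}y$ gives $y^TCy\le\frac12y^T(C+\mu I)y$. Thus $\|R\|=\|(I-P)C(I-P)\|\le\mu$.

By eigenvalue monotonicity, $\operatorname{tr}R$ and $\|\Phi\|_F^2$ are both at most $\sum_j\min(1,\lambda_j)\le r$. Finally, $\|R\|_F^2\le\mu r\le\mu^2w$. ∎

From now on we condition on such an $\Omega$.

**Lemma 4.** *Fix $\eta>0$, and let $c_2$ be large enough in terms of $\eta$. For $1\le h\le w$ and fixed real $U,V$ with at most $w$ columns, each group satisfies*
$$\Big\|\sup_{|z|\ge1/2}|z|\,\big\|U^T(\hat G(z)-G(z))V\big\|\Big\|_{L_2}\le\eta\sqrt{h/\ell}\;|U|_h|V|_h .$$

*Proof.* Normalize $|U|_h=|V|_h=1$. For one chain, put $\Pi_j=S_jS_j^T$, $U_0=U$ and $U_{j+1}=R\Pi_jU_j$. Telescoping gives
$$U^T(Z_t-R^t)V=\sum_{j=0}^tU_j^T(\Pi_j-I)R^{t-j}V. \tag{2}$$
Condition on $U_j$, and let $Q$ be an orthonormal basis of its column space. Then $|Q|_w\le1$ and $|U_{j+1}|_h\le\|R\Pi_jQ\|\,|U_j|_h$. Lemma 1 with $h=w$ gives $\|R\Pi_jQ\|_{L_2}\le(1+2c_0)\mu=\rho/2$. So $|U_j|_h$ has $L_2$ norm at most $(\rho/2)^j$.

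Applying Lemma 1 conditionally to each term, and using $t+1\le2^t$, bounds the $L_2$ norm of (2) by $c_0\rho^t\sqrt{(h+\log w)/w}$. Since $\mathbb EZ_t=R^t$, Fact 2 gives
$$\|U^T(\bar Z_t-R^t)V\|_{L_2}\le c\rho^t\log w\sqrt{\frac h{Nw}}\le c\rho^t\sqrt{\frac h{c_2D}} .$$
As $G(z)=\sum_{t\ge0}z^{-t-1}R^t$, the supremum in the lemma is at most
$$\sum_{t=0}^q2^t\|U^T(\bar Z_t-R^t)V\|+8^{-q}.$$
If $D=\ell$, the sum has $L_2$ norm at most $c\sqrt{h/(c_2\ell)}$. If $D<\ell$, the term $t=0$ vanishes. We then gain a factor $\rho\le c\sqrt{D/\ell}$ and obtain the same bound. Taking $c_2$ large also handles the term $8^{-q}$. ∎

## 6 Pointwise Guarantees for Anomaly Detection

Let $\eta$ be a sufficiently small absolute constant. We use Lemma 4 in two ways. Taking $h=r$ and $U=V=\Phi$, and using $r/\ell\le\gamma^2$, we get with probability at least $0.99$
$$\|\Phi^T(\hat G_0(z)-G(z))\Phi\|\le\beta/|z|\quad\text{for all }|z|\ge1/2,\qquad\beta=10\eta\gamma. \tag{3}$$
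Taking $h=1$ and splitting into real and imaginary parts, we get for fixed complex vectors $u,v$ and $|z|\ge1/2$
$$\|u^T(\hat G_j(z)-G(z))v\|_{L_2}\le\nu\|u\|\|v\|,\qquad\nu=4\eta/\sqrt\ell. \tag{4}$$
Condition on a $\hat G_0$ satisfying (3). This fixes $\tau$, and (4) remains valid for $j\ge1$. We first check that $\tau$ lies inside the gap.

**Lemma 5.** *We have $1-5\gamma/8\le\tau\le1-7\gamma/16$.*

*Proof.* Let $t\ge1/2$, and let $\hat M^s(t)$ be the symmetric part of $\hat M(t)$. By (3) and $G(t)\succeq I/t$,
$$\pm(\hat M^s(t)-M(t))\preceq(\beta/t)(I+F^TF)\preceq2\beta\,(I+F^TG(t)F).$$
Put $a=(1+2\beta)/(1-2\beta)\le1+\gamma/16$. Since $R\succeq0$, we have $G(at)\preceq G(t)/a$ and $aG(t)\preceq G(t/a)$. Therefore
$$(1-2\beta)M(t/a)\preceq\hat M^s(t)\preceq(1+2\beta)M(at).$$
By Lemma 2(a), the scan cannot stop while $t\ge a$, and must stop once $1/2\le t<1/a$. It starts at $t\ge2$, so it stops at some $t\in[1-\gamma/8,\,1+\gamma/16]$. Multiplying by $1-\gamma/2$ gives the claim. ∎

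Consequently, for $z=\tau e^{i\vartheta}$ with $|\vartheta|\le\pi$,
$$\operatorname{dist}(z)\ge\max\{3\gamma/8,\ |\vartheta|/(2\pi)\}. \tag{5}$$
Fix a unit vector $x$. By Lemma 2(b),
$$\phi(z):=x^TGFM^{-1}F^TGx=x^T(zI-C)^{-1}x-x^T(zI-R)^{-1}x. \tag{6}$$
The next lemma is the core of the analysis. The operator norm error (3) only has to make the iteration contract, while the final error is governed by (4).

**Lemma 6.** *For $|z|=\tau$, we have $\|\hat\phi(z)-\phi(z)\|_{L_2}\le c\nu/\operatorname{dist}(z)^2$.*

*Proof.* Put $M_*=JMJ$ and $\hat M_*=J\hat MJ$. By Lemma 2(c), we can choose $b=c/\operatorname{dist}(z)\ge1$ with $\|M_*^{-1}\|\le b/3$. By (5), for small $\eta$,
$$2\beta b\le1/2,\qquad b\nu\sqrt r\le1/6 .$$
Since $\|\hat M_*-M_*\|\le2\beta$, we get $\|\hat M_*^{-1}\|\le b$. The matrix $H=I-\hat M_*^{-1}M_*$ therefore has $\|H\|\le1/2$.

Let $v=\Phi^TGx$ and $u_*=M_*^{-1}v$. Then $\|v\|\le3$, $\|u_*\|\le b$ and $\phi=v^Tu_*$. Write $y_j=Ju_j$ and $e_j=u_j-u_*$. The iteration becomes
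$$e_j=He_{j-1}+\hat M_*^{-1}\xi_j,\qquad\xi_j=\Phi^T(\hat G_j-G)(x+\Phi u_{j-1}).$$

We claim that $\|e_j\|_{L_2}\le b$, and hence $\|x+\Phi u_j\|_{L_2}\le3b$, for all $j$. This holds for $j=0$. For the inductive step, $\hat G_j$ is independent of $u_{j-1}$. Applying (4) to each column of $\Phi$ gives $\|\xi_j\|_{L_2}\le3b\nu\|\Phi\|_F\le3b\nu\sqrt r\le1/2$. Thus $\|e_j\|_{L_2}\le b/2+b/2$.

Now unroll the recursion:
$$\hat\phi-\phi=v^TH^qe_0+\sum_{j=1}^qv^TH^{q-j}\hat M_*^{-1}\xi_j+x^T(\hat G_{q+1}-G)\Phi u_q .$$
The row vector $v^TH^{q-j}\hat M_*^{-1}\Phi^T$ is fixed and has norm at most $3b\,2^{j-q}$. By (4), the $j$th summand has $L_2$ norm at most $9\nu b^2\,2^{j-q}$. The first and last terms contribute at most $3b\,2^{-q}$ and $2\nu b$. Since $2^{-q}\le\nu$, the total is at most $23\nu b^2$. ∎

**Proof of Theorem 1.** By homogeneity it suffices to treat a unit vector $x$.

*Quadrature error.* For $\lambda\ge0$ and $s=\lambda/\tau\ne1$, summing over the roots of $z^K=\tau^K$ gives
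$$\frac1K\sum_z\frac z{z-\lambda}=\frac1{1-s^K},\qquad\frac1K\sum_z\frac1{z-\lambda}=\frac{s^{K-1}}{\tau(1-s^K)} .$$
By Lemma 5, every eigenvalue of $C$ or $R$ has $s\le1-\gamma/4$ or $1/s\le1-\gamma/4$. By the choice of $K$, the two averages are within $\varepsilon/4$ of $1$ and $0$ when $\lambda<\tau$. They are within $\varepsilon/4$ of $0$ and $-1/\lambda$ when $\lambda>\tau$.

Exactly $k$ eigenvalues of $C$, and none of $R$, exceed $\tau$. By (6), the outputs would therefore have error at most $\varepsilon/2$ if $\hat\phi$ were replaced by $\phi$.

*Sketching error.* By Lemma 6, (5) and $K\ge1/\gamma$,
$$\Big\|\frac1K\sum_z|\hat\phi(z)-\phi(z)|\Big\|_{L_2}\le\frac{c\nu}K\sum_{j\ge0}(\gamma+j/K)^{-2}\le\frac{c\nu}\gamma\le c\eta\varepsilon .$$
For small $\eta$, this average is at most $\varepsilon/2$ with probability at least $0.99$. Including the two events we conditioned on, one run satisfies (1) with probability at least $0.97$. Taking medians and a union bound handles all rows.

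*Space.* The stored matrices determine
$$S_t^TF=(S_t^TC\Omega)\big((\Omega^TC\Omega)^+\big)^{1/2},\qquad S_{t-1}^TRS_t=S_{t-1}^TCS_t-(S_{t-1}^TF)(S_t^TF)^T .$$
Together with the vectors $S_t^Tx$, these determine $F^TZ_tF$, $F^TZ_tx$ and $x^TZ_tF$. These quantities and $\|x\|^2$ are all that the second pass uses. When $d<\ell$ we also need $F$ and $x$ explicitly, which takes $O(Dw)$ registers. In both passes, the projections of a row can be accumulated as its coordinates arrive.

Up to a known scaling, each stored counter is an integer of magnitude at most $nd^2A_{\max}^2$. One run stores $O(q^2Nw^2+Dw)$ words, including seeds. Since $s^*<d^2$, we have $w=O(D)$ and $Dw=O(r\sqrt{D\ell})=O(s^*)$. So one run takes $O(s^*\log^4\ell)$ words. ∎

**Proof of Corollary 1.** Let $\kappa_k\le\kappa\le2\kappa_k$. The hypotheses give $\|A\|_F^2\le10k\kappa\lambda_k$ and $\Delta\kappa_k\le1$. Apply Theorem 1 with $\gamma=\Delta\kappa/4$, $r=\min(d,10k\kappa)$ and error $\varepsilon'=\varepsilon/(10\kappa)$. Then $\varepsilon'/\lambda_k\le\varepsilon k/\|A\|_F^2$, and $r\ell$ is within the stated bound. ∎

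If $\kappa_k$ is unknown, one can use $\kappa=1/\Delta$ and $\gamma=\Delta/2$ instead. This only increases the powers of $1/\Delta$.

### 6.1 The Online Setting

The proof applies to any $x$ chosen independently of the sketch, whether or not it is a row. So in a single pass we can score each row against the rows before it, with the same space. With probability at least $1-\delta$, (1) holds at every step where the preceding rows satisfy Assumptions 1 and 2. Since the sketch is linear in $C$, it also supports deleting rows and merging streams.

## 7 Average-case Guarantees for Anomaly Detection

Summing Corollary 1 over the rows gives
$$\sum_i|\tilde T^k(a_{(i)})-T^k(a_{(i)})|\le\varepsilon\|A\|_F^2,\qquad\sum_i|\tilde L^k(a_{(i)})-L^k(a_{(i)})|\le\varepsilon k .$$
Since $\sum_iL^k(a_{(i)})=k$, these are the guarantees of [1, Theorem 3]. As $\kappa_k\le1/\Delta$, the dependence of the space on $k$ drops from $k^6$ to $k^2$.

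## 8 Conclusion

Under the usual spectral assumptions, scoring every point needs memory only logarithmic in the dimension. We have determined the two-pass space complexity up to logarithmic factors for $\varepsilon\le r^{-\Omega(1)}$. For larger $\varepsilon$, a factor $r^{O(1/\log(1/\varepsilon))}$ remains between our bounds. We have not optimized the running time or tested the algorithm experimentally.

## A Proofs for Section 5

**Proof of Lemma 1.** Normalize $|U|_h=|V|_h=1$ and put $Y=[U\ V]$, so that $\|Y\|^2\le2$ and $\|Y\|_F^2\le2h$. The matrix in the lemma is a block of $W=Y^T(SS^T-I)Y$. Let $p=2\lceil\log_2w\rceil$.

First suppose the entries of $S$ are fully independent. Integrating the tail in Fact 1, and using $h+p=O(w)$, gives $(\mathbb E\|W\|^p)^{1/p}\le c\sqrt{(h+p)/w}$.

The matrix $W$ differs from $-Y^TY$ by a matrix of rank at most $w$. So its $(w+j)$th singular value is at most the $j$th eigenvalue of $Y^TY$, which is at most $2h/j$. Therefore
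$$\operatorname{tr}W^p\le2w\|W\|^p+w(2h/w)^p .$$
Since $(3w)^{1/p}=O(1)$, we get $(\mathbb E\operatorname{tr}W^p)^{1/p}\le c\sqrt{(h+p)/w}$.

The trace is a polynomial of degree $2p$ in the entries of $S$, so its expectation is unchanged under $2p$-wise independence. As $p$ is even, $\|W\|_{L_2}\le(\mathbb E\operatorname{tr}W^p)^{1/p}$. ∎

## B Streaming Lower Bounds

This appendix proves Theorem 2. The parameters of Algorithm 1 play no role, and we reuse their letters.

Consider the following one-way communication problem. Alice holds $N$ tuples, each consisting of $q$ orthogonal $m\times m$ matrices. Her matrices are independent: Haar distributed in $SO(m)$ if $m\ge3$, and uniform signs if $m=1$. Bob holds a uniformly random index, which selects a tuple $X=(X_1,\dots,X_q)$, and orthogonal matrices $B_0,\dots,B_q$. He wants the sign of
$$\psi=e_1^TB_qX_qB_{q-1}\cdots X_1B_0e_1 .$$
For $m=q=1$ and $B_0=B_1=1$ this is the Index problem, where success probability $0.6$ requires $\Omega(N)$ bits [22].

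### B.1 The Reduction

**Lemma 7.** *There is a constant $c_4\in(0,1)$ with the following property. Let $q\le m$, $p=qm\le r/10$ and $0<\omega\le1$. Put $\ell_0=p/(48\omega\gamma)^2$ and $D_0=\min(d,\ell_0)$. For some*
$$N=\Theta\big(p^{-2}\min\{D_0^2,\ r\sqrt{D_0\ell_0}\}\big),$$
*an $s$-bit algorithm as in Theorem 2 yields an $s$-bit protocol. Outside an event of probability $1/3+0.01$, it finds the sign of $\psi$ whenever $(c_4\omega)^q|\psi|\ge2\varepsilon$.*

*Proof.* Set
$$b=\Big\lfloor\frac{\min(\ell_0,d/10)}p\Big\rfloor,\quad\sigma=\frac1{12\sqrt b},\quad\alpha=\frac{\omega\gamma}\sigma=\frac14\sqrt{\frac{bp}{\ell_0}},\quad a=\Big\lfloor\min\Big(b,\frac r{10\alpha p}\Big)\Big\rfloor .$$
Then $1\le a\le b$ and $\alpha\le1/4$, and $N=ab$ has the stated order.

**Alice's rows.** Alice arranges her tuples in an $a\times b$ block matrix $\mathbf X$, whose blocks are the matrices $\operatorname{diag}(X_1^T,\dots,X_q^T)$. After permuting coordinates, $\mathbf X$ is a direct sum of $q$ matrices of size $am\times bm$.

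A bilinear form $\xi$ of one summand at fixed unit vectors satisfies $\mathbb Ee^{t\xi}\le e^{t^2/(2m)}$. This holds because the blocks are independent and a coordinate of a random unit vector in $\mathbb R^m$ obeys the same bound. A union bound over $1/4$-nets gives
$$\Pr[\|\mathbf X\|>12\sqrt b]\le q\,9^{(a+b)m}e^{-18bm}\le0.01 .$$
Outside this event,
$$Y=\tfrac1{\sqrt2}\big[\,I\quad\sigma\mathbf X\quad(I-\sigma^2\mathbf X\mathbf X^T)^{1/2}\,\big]$$
is well defined and has orthonormal rows. Alice contributes the rows of $\sqrt\alpha\,Y$. Their covariance is $\alpha Q$, where $Q=Y^TY$ is a projection of rank $ap$.

**Bob's rows.** Suppose Bob's index is $(i,j)$. He defines groups $V_0,\dots,V_{2q+1}$ of $m$ coordinates each. For $1\le t\le q$, let $V_{2t-1}$ be the $t$th group in block $i$ of the first part of $Y$. Let $V_{2t}$ be the $t$th group in block $j$ of the second part. The groups $V_0$ and $V_{2q+1}$ are fixed new coordinates, with first basis vectors $e$ and $e'$. Let $V$ be the union of the groups.

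Define symmetric matrices $Z,W$ on $V$, both of norm one. Up to transposition, the nonzero blocks of $Z$ are $X_t$ at $(V_{2t},V_{2t-1})$, and those of $W$ are $B_t$ at $(V_{2t+1},V_{2t})$.

The restriction of $Q$ to $V$ is $\sigma Z/2$ plus a diagonal matrix. The diagonal is $0$ on the end groups, $1/2$ on each $V_{2t-1}$, and $a\sigma^2/2$ on each $V_{2t}$. Hence for $1\le\lambda\le2$, the restriction of
$$G(\lambda)=(\lambda I-\alpha Q)^{-1}=\frac I\lambda+\frac{\alpha Q}{\lambda(\lambda-\alpha)}$$
to $V$ is $G_V(\lambda)=\Lambda(\lambda)+\zeta(\lambda)Z$, where $\omega\gamma/8\le\zeta(\lambda)\le\gamma$. The matrix $\Lambda(\lambda)$ is diagonal, scalar on each group, and known to Bob. He forms
$$\Gamma=\Lambda(1)-\gamma W-30\gamma\,ee^T\succeq0.9I$$
and contributes the rows of $\Gamma^{-1/2}$, extended by zeros. The combined covariance is $C_0=\alpha Q+\Gamma^{-1}$.

**The spectrum.** By Lemma 2(a), the number of eigenvalues of $C_0$ above $\lambda$ equals the number of positive eigenvalues of $H(\lambda)=G_V(\lambda)-\Gamma$. The matrix
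$$H(1)=\zeta(1)Z+\gamma W+30\gamma\,ee^T$$
has top eigenvalue in $[28\gamma,32\gamma]$, and all its other eigenvalues are at most $2\gamma$. Since $I/4\preceq-G'(\lambda)\preceq2I$ on $[1,2]$,
$$H(1)-2(\lambda-1)I\preceq H(\lambda)\preceq H(1)-\tfrac14(\lambda-1)I. \tag{7}$$
So the top eigenvalue $\lambda_*$ of $C_0$ lies in $[1+14\gamma,1+128\gamma]$, and all others are at most $1+8\gamma$.

**The top eigenvector.** By Lemma 2, $H(\lambda_*)$ is negative semidefinite and singular. By (7), each of its null vectors $u$ satisfies $0\le30\gamma(e^Tu)^2-1.5\gamma\|u\|^2$, that is,
$$(e^Tu)^2\ge\|u\|^2/20. \tag{8}$$
Let $f_0=e$, and let $f_1,f_2,\dots,f_{2q+1}$ be the successive products $B_0e_1,\ X_1B_0e_1,\dots$, with $f_t$ placed on $V_t$. Their span is invariant under $H(\lambda_*)$. The component of a null vector orthogonal to this span is again null, so it vanishes by (8). A unit null vector thus has the form $u=\sum_tu_tf_t$.

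In this basis $H(\lambda_*)$ is tridiagonal. Its off-diagonal entries alternate between $\gamma$ and $\zeta(\lambda_*)$, and its diagonal entries are at least $-256\gamma$. By Perron–Frobenius we may take all $u_t>0$. Row $t\ge1$ of the null equation then gives $256\gamma\,u_t\ge H_{t,t-1}u_{t-1}$. Hence
$$u_{2q+1}\ge256^{-(2q+1)}(\omega/8)^q\,u_0 .$$

The vector $G(\lambda_*)u$ has norm at most $4/3$. It is a top eigenvector of $C_0$, because its restriction to $V$ is $\Gamma u$. On the two end groups it equals $u/\lambda_*$. Since $e'^Tf_{2q+1}=\psi$, the unit top eigenvector $v$ satisfies
$$(e^Tv)(e'^Tv)=g\psi,\qquad g\ge(c_4\omega)^q. \tag{9}$$

**The stream.** Bob appends $k-1$ orthogonal rows of squared length $2$, each on its own new coordinate, so that $\lambda_k=\lambda_*$. At most $5bp+k\le d$ coordinates are used. The relative gap is at least $2\gamma$, and the effective dimension is at most
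$$k+\alpha ap+(2q+2)m/0.9\le0.7r .$$

At the front of the stream we place two fixed rows $x_\pm=\xi(e\pm e')$, where $\xi>0$ is now a small scalar. We also round all entries to multiples of $\xi$. There are at most $d$ rows, and these changes perturb the covariance by $O(d^2\xi)$. By the Weyl and Davis–Kahan inequalities [3], eigenvalues move by $O(d^2\xi)$ and $v$ moves by $O(d^2\xi/\gamma)$.

For $\xi=c\varepsilon\gamma/d^3$, both assumptions still hold, and the left side of (9) changes by at most $\varepsilon/2$. Dividing all entries by $\xi$ gives integers of the stated length and does not affect (1). Before this scaling,
$$T^k(x_-)-T^k(x_+)=\lambda_k\big(L^k(x_+)-L^k(x_-)\big)=4\xi^2(e^Tv)(e'^Tv).$$
Either guarantee in (1) allows an error of at most $4\varepsilon\xi^2$ in the corresponding expression. So the estimates reveal the sign of $\psi$ when $g|\psi|\ge2\varepsilon$.

Alice runs the first pass on $x_\pm$ and her rows, and sends the state. Bob completes the first pass, starts the second, and reads the estimates for $x_\pm$. ∎

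### B.2 Communication Complexity of Long Products

Let $m\ge3$, and give the sphere $S^{m-1}$ and the group $SO(m)$ their uniform probability measures. We use the following standard facts [23–25].

- The spherical harmonics of degree $j\ge1$ form a space of dimension $d_j\ge\binom{m+j-2}j\ge(m/2j)^j$. It carries an absolutely irreducible orthogonal representation $\pi_j$ of $SO(m)$, with character $\chi_j$ and reproducing kernel $K_j$. Different degrees are orthogonal, and $K_j(u,u)=d_j$.
- For a unit vector $u$ and $|\theta|<1$, the Poisson kernel $P_\theta(u,y)=\sum_{j\ge0}\theta^jK_j(u,y)$ is a probability density in $y$. The mean of a harmonic polynomial under it is the polynomial's value at $\theta u$.
- For $0<t<1$ and $O\in SO(m)$, the decomposition of homogeneous polynomials into harmonics gives
$$\Psi_t(O):=\sum_{j\ge0}t^j\chi_j(O)=\frac{1-t^2}{\det(I-tO)} .$$
- A function $\varphi$ on $SO(m)$ that is $L$-Lipschitz in Frobenius norm satisfies $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{cL^2/m}$.

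Generate Bob's matrices as follows. Draw $B_0,\dots,B_{q-1}$ independently from Haar measure, and let $u=X_qB_{q-1}\cdots X_1B_0e_1$. Draw a uniform sign $\varsigma$, and then $y$ with density $P_{\varsigma\theta}(u,\cdot)$. Let $B_q$ be an orthogonal matrix determined by $y$, with first row $y$.

**Lemma 8.** *There is a constant $c_5\in(0,1)$ such that the following holds for $q\ge2$, $\theta=c_5^q$ and $m\ge400/\theta^2$. We have $\Pr[\varsigma\psi\ge\theta/2]\ge0.99$, and any one-way protocol that finds $\varsigma$ with probability $0.6$ uses $\Omega(Nm^{2-2/q})$ bits.*

*Proof.* The polynomials $u^Ty$ and $(u^Ty)^2-\|y\|^2/m$ are harmonic. So, given $u$ and $\varsigma$, the variable $\psi=u^Ty$ has mean $\varsigma\theta$ and variance $(1-\theta^2)/m$. Chebyshev's inequality gives the first claim.

**Truncation.** Put $h=m^{2-2/q}\ge400$. Fix the protocol's randomness, and suppose it sends $s\le Nh/200$ bits. Let $f$ be the density of the selected tuple $X$, given the message and the index.

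The tuples are independent, so their mutual informations with the message sum to at most $s$. Thus $\mathbb E\ln f(X)\le s/N$. Since $x\ln x\ge-1$, the positive part of $\ln f(X)$ has mean at most $s/N+1\le h/100$. By Markov's inequality, $f_0=f\cdot\mathbf 1[f\le e^h]$ satisfies $\mathbb E\int(f-f_0)\le0.01$.

**Second moment.** Fix the message and index, and let $p_\pm(y)=\int f_0(X)P_{\pm\theta}(u,y)\,dX$. Let $u'$ be defined like $u$, from a second tuple $X'$. Schur's lemma gives $\mathbb E_B\,\pi_j(B^TOB)=(\chi_j(O)/d_j)I$. Applying this to $B_{q-1},\dots,B_0$ in turn,
$$\mathbb E_BK_j(u,u')=d_j^{1-q}\prod_{i=1}^q\chi_j(X_i^TX_i').$$
By orthogonality and the reproducing property,
$$\mathbb E_B\int(p_+-p_-)^2\,dy=4\sum_{j\text{ odd}}\theta^{2j}d_j^{1-q}a_j,\qquad a_j=\iint f_0(X)f_0(X')\prod_i\chi_j(X_i^TX_i'). \tag{10}$$

**Bounding $a_j$.** Let $0<t\le1/2$. Then $\mathbb E\Psi_t=1$, so $\mathbb E\ln\Psi_t\le0$. On the convex set $\|O\|\le1$, the gradient of $\ln\Psi_t$ is $t(I-tO)^{-T}$, which has Frobenius norm at most $2t\sqrt m$. Concentration gives $\mathbb E\Psi_t^\varrho\le e^{c\varrho^2t^2}$ for $\varrho\ge1$.

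For any degrees $j_1,\dots,j_q$,
$$\iint f_0(X)f_0(X')\prod_i\chi_{j_i}(X_i^TX_i')=\Big\|\int f_0(X)\bigotimes_i\pi_{j_i}(X_i)\,dX\Big\|_F^2\ge0 .$$
We may therefore bound one term of the generating series by the whole series. Hölder's inequality, with $f_0\le e^h$ and $\int f_0\le1$, then gives
$$t^{jq}a_j\le\iint f_0(X)f_0(X')\prod_i\Psi_t(X_i^TX_i')\le\exp(h/\varrho+cq\varrho t^2).$$
Choose $\varrho=1+h/j$ and $t=\frac12\min(1,j/\sqrt h)$. Both $h/\varrho$ and $\varrho t^2$ are at most $j$, so
$$a_j\le\big(c\max(1,\sqrt h/j)\big)^{jq}.$$

It follows that $d_j^{1-q}a_j\le(2c)^{jq}$. For $j\ge\sqrt h$ this is immediate. For $j<\sqrt h$ it follows from $d_j\ge(m/2j)^j$ and $h^{q/2}=m^{q-1}$. For small $c_5$, the sum in (10) is therefore at most $4\sum_{j\ge1}10^{-3j}<0.07^2$.

Now restore the truncated mass. Given the message, the index and $B_0,\dots,B_{q-1}$, the densities of $y$ under the two signs have expected $L_1$ distance at most $0.07+0.02$. Bob succeeds with probability at most $1/2+0.09/4<0.6$. ∎

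### B.3 Proof of Theorem 2

Suppose first that $r\le\varepsilon^{-2}$. Apply Lemma 7 with $m=q=1$, $B_0=B_1=1$ and $\omega=2\varepsilon/c_4$. Then $\ell_0=\Theta(\ell)$, and since $\ell\ge r$, we have $N=\Theta(s^*)$. The protocol solves Index with probability above $0.6$, so $s=\Omega(s^*)$.

Now suppose $r>\varepsilon^{-2}$. Let $q$ be the largest integer with $(c_4c_5)^q\ge\varepsilon^{1/4}$, so that $q=\Theta(\log(1/\varepsilon))$. Take $m=\lfloor r/(10q)\rfloor$, $\omega=1$ and $\theta=c_5^q$. For small $\varepsilon$,
$$2\le q\le m,\qquad m\ge1/\varepsilon\ge400/\theta^2,\qquad c_4^q\,\theta/2\ge2\varepsilon .$$
Again $\ell_0=\Theta(\ell)$, so $N=\Theta(s^*/(qm)^2)$. By Lemma 7 and the first claim of Lemma 8, the protocol finds $\varsigma$ with probability at least $2/3-0.02>0.6$. The second claim of Lemma 8 then gives
$$s=\Omega\big(Nm^{2-2/q}\big)=\Omega\big(s^*\,r^{-2/q}/q^2\big).\qquad∎$$
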